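\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{fullpage}
\usepackage{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{remark}[thm]{Remark}
\newenvironment{proof}{{\bf Proof.} }{\hfill$\blacksquare$}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{The stability of incoherence for a mean-field Kuramoto model with slow Hebbian learning.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean-field limit of an all-to-all Kuramoto model whose weights relax at a small rate $\alpha$ toward $K\cos(\theta_j-\theta_i)$, and whose natural frequencies have a density $g\in H^3$. Bronski et al.\ reduced the fixed points of this model to those of the classical Kuramoto model. We show that the loss of incoherence follows a different law, with sharp threshold $K_*=2e/(\pi\max g)$. For each $K<K_*$ and all sufficiently small $\alpha$ we prove nonlinear Landau damping to an incoherent state. For each $K>K_*$ and all sufficiently small $\alpha$, every incoherent state whose frequencies depend continuously on the natural frequencies is nonlinearly unstable. If $g$ also has finite variance, the frequencies of the incoherent states of least energy then split into at least $c/\alpha$ bands. For rules with a phase shift $\chi\ne0$, the threshold for stability uniform in small $\alpha$ is larger by the factor $\chi/\sin\chi$.
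\end{abstract}

{\bf Kuramoto's best known result is a formula for the coupling at which a large population of oscillators stops being incoherent. We find the corresponding formula for a large network that learns its own couplings, assuming slow learning and a smooth frequency distribution. For a Hebbian rule and an even unimodal distribution it is Kuramoto's value multiplied by $e$. The mechanism is not the classical one. The phases can stay uniformly distributed, so that the usual order parameters see nothing, while the frequencies bunch together on a scale set by the learning rate.}

\section{Introduction}

The classical Kuramoto model \cite{Kuramoto} couples $N$ oscillators through fixed weights $K/N$. Suppose that the natural frequencies have a smooth, even, unimodal density $g$. In the limit $N\to\infty$ the incoherent state is then stable for $K<2/(\pi g(0))$ and unstable for larger $K$. The stability is a form of Landau damping \cite{SMM}, and it has been proved at the nonlinear level \cite{Chiba,Dietert,FGG}.

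In a network of neurons the weights respond to the activity. A standard model for this \cite{SYT,AA,HNP,BSY} is
\begin{align}
\begin{split}
\frac{d\theta_i}{dt}&=\omega_i+\frac1N\sum_{j=1}^N\gamma_{ij}\sin(\theta_j-\theta_i+a),\\
\frac{d\gamma_{ij}}{dt}&=\mu\cos(\theta_j-\theta_i+b)-\alpha\gamma_{ij},\qquad \mu=K\alpha .
\end{split}\label{eqn:model}
\end{align}
Here $\alpha>0$ is the learning rate and $K>0$ is the largest weight that can be learned. The Hebbian model is $a=b=0$. With $a=0$, the values $b=\pm\pi/2$ imitate spike-timing-dependent plasticity, and $b=\pi$ is anti-Hebbian. We let $\chi\in[-\pi,\pi]$ denote $a-b$ modulo $2\pi$.

The earlier results closest to ours are the following.
\begin{itemize}
\item Ha, Noh and Park \cite{HNP} proved synchronization estimates for the Hebbian model. Bronski, He, Li, Liu, Sponseller and Wolbert \cite{B} showed that its fixed points and their Morse indices are those of the classical model with doubled angles and coupling $K/2$. They also found numerically that a network with weak initial weights may never reach a stable fixed point.
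\item Simulations show that slow learning can prevent a network from building up its weights \cite{NE}, and that it produces clusters with different frequencies \cite{SYT,Fial}. Explicit multi-cluster solutions for identical oscillators appear in \cite{BSY}.
\item Mean-field limits of adaptive networks have been justified on finite time intervals \cite{GKX,Ayi}. The long-time behavior has been studied through approximate closures, in which many weights are replaced by their average \cite{Fial,DBB,CM}.
\end{itemize}
These works leave open Kuramoto's original question: at what coupling does incoherence lose its stability? To our knowledge neither a threshold nor Landau damping has been proved for (\ref{eqn:model}). One difficulty is that an incoherent network does not decouple. Each weight oscillates along with its phase difference, and their product shifts the frequencies.

We answer the question in the mean-field limit, for $g\in H^3(\R)$, with $K$ fixed and $\alpha$ sufficiently small. No symmetry or unimodality is needed. The threshold is
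\begin{equation}
K_*=\frac{2e}{\pi\max g}\cdot\frac{\chi}{\sin\chi},\label{eqn:Kstar}
\end{equation}
where the last factor is $1$ at $\chi=0$ and $\infty$ at $\chi=\pm\pi$.

Below $K_*$ there is an incoherent state that is nonlinearly stable, uniformly in $\alpha$. Moreover a network with small initial weights becomes incoherent even if all of its phases are initially equal (Theorem \ref{thm:stable}). Above $K_*$, for $\chi\neq0$, this uniform stability fails (Theorem \ref{thm:sharp}). For $\chi=0$ we prove instability of every continuous incoherent state at each fixed small $\alpha$, and show that the states of least energy are staircases when $g$ has finite variance (Theorem \ref{thm:hebb}). Finally, under a stronger and non-sharp bound on $K$, we show that every solution of the finite system is nearly incoherent at large times (Theorem \ref{thm:finite}).

\section{Main Results}

Throughout, $g\in H^3(\R)$ is a probability density and $M=\max g$. Constants $C,c>0$ may depend on $g,K,a,b$ but not on $\alpha$. Our Fourier convention is $f(x)=\int\hat f(k)e^{ikx}dk$. Note that $\int(1+k^2)|\hat g|\,dk<\infty$.

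In the mean-field limit an oscillator carries a label $(\omega,\vartheta)\in\R\times\T$ with law $g(\omega)d\omega\,\nu(d\vartheta)$, where $\nu$ is a probability measure on the circle. A prime denotes evaluation at a second label, and $\langle\cdot\rangle$ is the average over that label (or over the only label present). The equations are
\begin{equation}
\dot\theta=\omega+\langle\gamma\sin(\theta'-\theta+a)\rangle,\qquad
\dot\gamma=\mu\cos(\theta'-\theta+b)-\alpha\gamma .\label{eqn:mf}
\end{equation}
For measurable data with bounded weights, Picard iteration gives a unique global solution. When the labels are sampled independently, (\ref{eqn:mf}) approximates (\ref{eqn:model}) on bounded time intervals by the usual coupling argument \cite{Sznitman}.

We first look for solutions with $\nu$ uniform and
\begin{equation}
\theta=\vartheta+\Omega(\omega)t,\qquad
\gamma=\mu\re\frac{e^{i(\theta'-\theta+b)}}{\alpha+i(\Omega'-\Omega)} .\label{eqn:state}
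\end{equation}
These are continuum versions of the splay multi-clusters of \cite{BSY}. The weight equation holds automatically, and averaging the phase equation over $\vartheta'$ gives the following.

\begin{obs}
Let $\rho$ be the law of $\Omega(\omega)$. Then (\ref{eqn:state}) solves (\ref{eqn:mf}) if and only if $T(\Omega(\omega))=\omega$ for all $\omega\in\R$, where
\[
T(x)=x+h(x),\qquad h(x)=\mathcal H\rho(x)=\frac\mu2\int_0^\infty e^{-\alpha s}\int\sin\big((x-x')s-\chi\big)\rho(dx')\,ds .
\]
We call such a function $\Omega:\R\to\R$ an incoherent state.
\end{obs}

The operator $\mathcal H$ is a Fourier multiplier whose symbol has modulus at most $\pi\mu/2$. The symbol of $B=\partial_x\mathcal H$ is $\beta(k)e^{-i\chi\sgn k}$, where
\[
\beta(k)=\frac{\pi K}{2}\,\alpha|k|e^{-\alpha|k|}\ \le\ \beta_*=\frac{\pi K}{2e}.
\]
The maximum, attained at $|k|=1/\alpha$, is the source of the factor $e$ in (\ref{eqn:Kstar}). Thus $B$ is not small. However its symbol has Lipschitz constant $O(\alpha)$, so $B$ almost commutes with multiplication by $g$. We use this through a version of the familiar freezing of coefficients.

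\begin{lem}\label{lem:freeze}
Let $G$ be a bounded operator on a complex Banach space with spectrum in $[0,M]$. Suppose that the operators $P=P_\alpha$ and $(I-zP)^{-1}$ are bounded uniformly in $\alpha$ and $z\in[0,M]$, and that $\|PG-GP\|\to0$ as $\alpha\to0$. Then $I-PG$ and $I-GP$ have uniformly bounded inverses for small $\alpha$.
\end{lem}

\begin{proof}
By a Neumann series, $(I-zP)^{-1}$ is analytic and uniformly bounded on a fixed complex neighborhood of $[0,M]$. Take a contour around $[0,M]$ in this neighborhood and put
\[
S=\frac1{2\pi i}\oint(I-zP)^{-1}(z-G)^{-1}dz .
\]
The identity $(z-G)^{-1}G=z(z-G)^{-1}-I$ gives $S-PSG=I$. The operator $S$ is uniformly bounded, and its commutators with $P$ and $G$ tend to zero. Hence $S$ is a two-sided inverse of $I-PG$, and of $I-GP$, up to errors that tend to zero.
\end{proof}

\begin{lem}\label{lem:exist}
Suppose that $\chi\ne0$ or $K<K_*$. For small $\alpha$ there is an incoherent state $\Omega$ which is an increasing diffeomorphism and satisfies $\|\rho-g\|_{H^1}\le C\alpha$.
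\end{lem}

\begin{proof}
We solve $\rho=g(T)T'$. With $\rho=g+v$ this reads
\[
(I-gB)v=gBg+\big[g(x+\mathcal H\rho)-g(x)\big](1+B\rho).
\]
By hypothesis $|1-z\beta(k)e^{\pm i\chi}|\ge c$ for $z\in[0,M]$. The commutator of $B$ and $g$ has norm at most $C\alpha\int(1+k^2)|\hat g|$ on $H^1$. So Lemma \ref{lem:freeze} inverts $I-gB$ uniformly on $H^1$.

On the unit ball of real functions $v\in H^1$ the right side has norm and Lipschitz constant $O(\alpha)$. Indeed $H^1$ is an algebra, $g'$ and $g''$ are bounded, $\|Bg\|_{H^1}\le C\alpha$, and $\mathcal H$ has norm $O(\alpha)$. The contraction principle gives a solution with $\|v\|_{H^1}\le C\alpha$. Then $T'=1+B\rho=1+O(\alpha)$ uniformly, and $\rho$ is the law of $\Omega=T^{-1}$.
\end{proof}

{\em Stability.} We now label oscillators by $x=\Omega(\omega)$ and $\vartheta$. Let $W$ be the space of functions $f(x,\vartheta)$ with $\hat f\in L^1(\R;C(\T))$. Its norm is $\|f\|=\int|\hat f(k)|\,dk$, where $|\cdot|$ includes the supremum over $\vartheta$. It is a Banach algebra, its norm dominates the supremum norm, and multiplication by $e^{ikx+in\vartheta}$ is an isometry. The functions independent of $\vartheta$ form the Wiener algebra $A$. For functions of two labels we use the same norm with two Fourier variables. Lemma \ref{lem:exist} gives
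\begin{equation}
\|\rho-g\|\le C\alpha,\qquad \int\min(1,\alpha|k|)\,|\hat\rho(k)|\,dk\le C\alpha .\label{eqn:rho}
\end{equation}

We consider initial phases $\theta(0)=\vartheta+\xi_0$ together with two types of initial weights.
\begin{itemize}
\item Type I (perturbed incoherence): $\nu$ is uniform, and $\gamma(0)$ is the initial weight of the solution (\ref{eqn:state}) plus $\Gamma$.
\item Type II (an untrained network): $\nu$ is arbitrary, possibly a point mass, and $\gamma(0)=\Gamma$.
\end{itemize}
In both cases the {\em size} of the data is $\delta=\|\xi_0\|+\|\Gamma\|$.

Write $\theta=\vartheta+xt+\xi$, where $\xi(t)=\xi_0+\int_0^t\eta$ for $t\ge0$ and $\xi(t)=0$ for $t<0$. We seek $\eta$ in $X=L^1((0,\infty);W)$. Working along trajectories in this way is in the spirit of \cite{BCM}. As in the mean-field theory of plastic rate networks \cite{CA}, we trade the weights for a memory term:
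\begin{equation}
\gamma(t)=e^{-\alpha t}\Gamma+\mu\int_{t_0}^te^{-\alpha(t-u)}\cos\big(\theta'(u)-\theta(u)+b\big)du .\label{eqn:memory}
\end{equation}
Here $t_0=-\infty$ for type I and $t_0=0$ for type II. Put $\xi_\pm=\xi(t)\pm\xi(u)$ and $e_\pm=e^{i(1\pm1)\vartheta+i(t\pm u)x}$. For functions $f_1,f_2$ of $(t,u,x,\vartheta)$ define
\[
\F_\pm[f_1,f_2](t)=\frac\mu2\int_{t_0}^te^{-\alpha(t-u)}\langle e_\pm f_1\rangle\,\overline{e_\pm}\,f_2\,du .
\]
The product formula for sine and cosine turns (\ref{eqn:mf}) into
\begin{equation}
\eta=h+\sum_\pm\im\Big(e^{i(a\pm b)}\F_\pm[e^{i\xi_\pm},e^{-i\xi_\pm}]\Big)+e^{-\alpha t}\langle\Gamma\sin(\theta'-\theta+a)\rangle .\label{eqn:eta}
\end{equation}

The principal linear term is $\sum_\pm\re(e^{i(a\pm b)}\F_\pm[\xi_\pm,1])$, evaluated with $\xi_0=0$. Its $u$-integrals are Fourier integrals in $x$, with wave numbers $\pm(t-u)$ and $\pm(t+u)$. The term therefore equals $P(\rho\eta)$, where $P$ acts separately on each wave number $k$ by an operator $P_k=P_k^-+P_k^+$ on $L^1((0,\infty);C(\T))$. Explicitly,
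\begin{align*}
P_k^-\zeta(t)&=\frac{\pi\mu}2e^{-\alpha|k|}e^{-i\chi\sgn k}\,\mathbf 1_{\{t-|k|>t_0\}}\,\Pi_0\big[Z(t)-Z(t-|k|)\big],\\
P_k^+\zeta(t)&=\frac{\pi\mu}2\sum_{\sigma=\pm1}e^{-i\sigma(a+b)}e^{-\alpha(2t-\sigma k)}\,\mathbf 1_{\{t_0<\sigma k-t<t\}}\,\Pi_{2\sigma}\big[Z(t)+Z(\sigma k-t)\big].
\end{align*}
Here $Z(t)=\int_0^t\zeta$ for $t>0$, $Z(t)=0$ for $t\le0$, and $\Pi_nf(\vartheta)=\int e^{in(\vartheta-\vartheta')}f(\vartheta')\nu(d\vartheta')$. The next lemma shows that all other terms are perturbative, with no loss of derivatives or of powers of $\alpha$.

\begin{lem}\label{lem:nonlinear}
Let $\delta,R\le1$. Equation (\ref{eqn:eta}) has the form $\eta-P(\rho\eta)=\mathcal R(\eta)$, where $\mathcal R$ has Lipschitz constant at most $C(\alpha+\delta+R)$ on the ball of radius $R$ in $X$. Moreover $\|\mathcal R(0)\|_X$ is at most $C\delta$ for type I and at most $C(\delta+\alpha)$ for type II.
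\end{lem}

\begin{proof}
Let $m(k)=|\hat\xi_0(k)|+\int_0^\infty|\hat\eta(t,k)|dt$, so that $\|m\|_1=\|\xi_0\|+\|\eta\|_X$. Then
\begin{equation}
|\hat\xi_\pm(t,u,k)|\le2m(k),\qquad \int_0^\infty|\hat\xi_-(t,t-s,k)|\,dt\le s\,m(k).\label{eqn:major}
\end{equation}
In particular $|\langle e_\pm\xi_\pm^j\rangle|\le2\pi\big(|\hat\rho|*(2m)^{*j}\big)(-(t\pm u))$. We claim that
\begin{equation}
\big\|\F_\pm[\xi_\pm^j,\xi_\pm^l]\big\|_X\le\pi K\|\rho\|\,(2\|m\|_1)^{j+l}\qquad(j+l\ge1).\label{eqn:multi}
\end{equation}
For the plus sign, integrate in the variables $s=t-u$ and $t+u$, and use $\mu\int_0^\infty e^{-\alpha s}ds=K$. For the minus sign, fix $s$ and integrate first in $t$. Apply the second bound of (\ref{eqn:major}) to one factor and the first bound to the others. Then integrate in $s$, using $\mu se^{-\alpha s}\le K$. When $l=0$ the result still takes values in $W$, because the $u$-integral is a Fourier integral.

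The same proof applies when the factors come from different functions $\xi$. Expanding the exponentials, we see that the terms of order at least two are $O(\|m\|_1^2)$ and have Lipschitz constant $C(\delta+R)$. The terms linear in $\xi_0$ are $O(\delta)$.

Next consider the terms with $j=0$ and $l\le1$. By (\ref{eqn:rho}),
\[
\|\F_-[1,\xi_-]\|_X\le\pi\mu\|m\|_1\int_0^\infty se^{-\alpha s}|\hat\rho(s)|\,ds\le C\alpha\|m\|_1 .
\]
The term $h+\im(e^{i\chi}\F_-[1,1])$ vanishes for type I. For type II it is the part $s>t$ of the integral defining $h$, and the same integral bounds its norm by $C\alpha$. The terms $\F_+[1,\xi_+^l]$ vanish for type I, since $\langle e_+\rangle=0$. For type II we have $0<s<t+u$, so the $s$-integral contributes at most $K\min(1,\alpha(t+u))$. Then (\ref{eqn:rho}) bounds these terms by $C\alpha\|m\|_1^l$.

Finally,
\[
\big\|\langle\Gamma e^{i\vartheta'+ix't}(\xi')^j\rangle\big\|\le2\pi\iint|\hat\Gamma(k,k')|\,\big(|\hat\rho|*m^{*j}\big)(-t-k')\,dk\,dk' .
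\]
The time integral of the right side is at most $2\pi\|\Gamma\|\|\rho\|\|m\|_1^j$. Hence the last term of (\ref{eqn:eta}) has norm and Lipschitz constant $O(\delta)$.
\end{proof}

It remains to invert the linear part. If $\rho$ is frozen at a value $z$, a mode $e^{\lambda t+ikx}$ with $k>0$ is reproduced by $zP_k^-$ exactly when
\begin{equation}
1=p\,e^{-i\chi}\,\frac{1-e^{-w}}{w},\qquad p=z\beta(k),\quad w=\lambda k .\label{eqn:disp}
\end{equation}
Negative $k$ give the conjugate equation.

\begin{lem}\label{lem:disp}
Equation (\ref{eqn:disp}) has no root with $\re w\ge0$ if $0\le p<\chi/\sin\chi$. It has a root with $\re w>0$ if $p>\chi/\sin\chi$.
\end{lem}

\begin{proof}
By conjugation we may take $0\le\chi\le\pi$. A root in the closed right half plane requires $p\ge1$ and $|w|\le2p$. So as $p$ increases, roots can enter or leave only through the imaginary axis. For $w=-2iy$ the equation is $pe^{i(y-\chi)}(\sin y)/y=1$. If $0<\chi<\pi$, its solutions are $y=\chi+n\pi$, $p=(\chi+n\pi)/\sin\chi$, with $n\ge0$. If $\chi=0$ the only solution is $y=0$, $p=1$. If $\chi=\pi$ there is none. Along a branch of roots $d\log p/dw=1/w-1/(e^w-1)$, which has real part $1/2$ on the imaginary axis. Thus every crossing is from left to right.
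\end{proof}

\begin{lem}\label{lem:linear}
We have $\|P_k\|\le C$ and $\|P_k-P_{k'}\|\le C\alpha|k-k'|$. If $K<K_*$, then $\eta\mapsto\eta-P(\rho\eta)$ has a uniformly bounded inverse on $X$ for small $\alpha$.
\end{lem}

\begin{proof}
The operator $P_k$ is a sum of five scalar integral operators, each composed with a contraction $\Pi_n$. For a fixed input time, each kernel is supported on an interval of $t$ whose endpoints are $1$-Lipschitz in $k$. On that interval it is bounded by $\pi\mu/2$ and has integral at most $C$, and its $k$-derivative is $\pm\alpha$ times itself. This proves the first two claims. The jump of $\sgn k$ is harmless because $\|P_k^-\|\le\pi\mu|k|/2$.

It follows that $\|Pg-gP\|\le C\alpha\int|k\hat g|$. By Wiener's lemma, multiplication by $g$ has spectrum in $[0,M]$. In view of Lemma \ref{lem:freeze} and (\ref{eqn:rho}), it suffices to bound $(I-zP_k)^{-1}$ uniformly in $\alpha$, $k$ and $z\in[0,M]$.

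The key point is that $P_k^+P_k^-=0$. For type I this holds because $\Pi_{\pm2}\Pi_0=0$. For type II, the output of $P_k^-$ vanishes for $t<|k|$, while $P_k^+$ reads its input only at times $t<|k|$. Therefore
\[
I-zP_k=(I-zP_k^+)(I-zP_k^-).
\]
The first factor is invertible for every $K$. Indeed $|P_k^+\zeta(t)|\le v_k(t)\int_0^t|\zeta|$ with $\int v_k\le\pi K$, so that $\|(P_k^+)^n\|\le(\pi K)^n/n!$.

For the second factor write $P_k^-=Q\mathcal C$. Here $\mathcal C$ is convolution in time with $\beta(k)e^{-i\chi\sgn k}|k|^{-1}\mathbf 1_{[0,|k|]}$, and $Q=\mathbf 1_{\{t>t_0+|k|\}}\Pi_0$. We use the Paley--Wiener theorem \cite[Chapter 2]{GLS}: if the Laplace transform of $f\in L^1(0,\infty)$ omits the value $1$ on the closed right half plane, then $I-f*$ has an inverse $I+\tilde f*$ with $\tilde f\in L^1(0,\infty)$.

The condition $K<K_*$ says that $M\beta_*<\chi/\sin\chi$, so $I-z\mathcal C$ is invertible by Lemma \ref{lem:disp}. After rescaling time by $|k|$, the inverse depends only on $\sgn k$ and, continuously, on $p\in[0,M\beta_*]$. It is thus uniformly bounded. The range of the projection $Q$ is invariant under causal convolutions, and so
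\[
(I-zP_k^-)^{-1}=I+z(I-z\mathcal C)^{-1}Q\mathcal C .
\]
\end{proof}

Lemmas \ref{lem:nonlinear} and \ref{lem:linear} turn (\ref{eqn:eta}) into a contraction on a small ball of $X$ whose radius does not depend on $\alpha$. Its fixed point satisfies $\|\eta\|_X\le C\|\mathcal R(0)\|_X$, so $\xi(t)$ converges in $W$. The Riemann--Lebesgue lemma then controls the order parameters, and (\ref{eqn:memory}) controls the weights. This proves our first theorem.

\begin{thm}\label{thm:stable}
Let $g\in H^3(\R)$ and $K<K_*$. There are $\alpha_0,\delta_0,C>0$ with the following property. Let $\alpha<\alpha_0$, let $\Omega$ be the state of Lemma \ref{lem:exist}, and take data of size $\delta<\delta_0$. Then the solution of (\ref{eqn:mf}) satisfies
\[
\int_0^\infty\|\dot\theta(t)-\Omega\|\,dt\le
\begin{cases}C\delta&\text{for type I,}\\ C(\delta+\alpha)&\text{for type II.}\end{cases}
\]
As $t\to\infty$ the function $\theta-\Omega t$ converges uniformly, $\langle e^{in\theta}\rangle\to0$ for each integer $n\ne0$, and
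\[
\gamma-\mu\re\frac{e^{i(\theta'-\theta+b)}}{\alpha+i(\Omega'-\Omega)}\to0\quad\text{uniformly.}
\]
\end{thm}

{\em Instability.} It is enough to consider $\nu$ uniform and $\xi$ independent of $\vartheta$. For such solutions all of the order parameters vanish identically, and so does $\F_+$. We now allow $\xi$ to be nonzero at negative times, and take $t_0=-\infty$ and $\Gamma=0$ in (\ref{eqn:memory}). The equation for $\eta=\dot\xi$ becomes the autonomous equation
\begin{equation}
\eta=\Phi(\eta):=h+\im\big(e^{i\chi}\F_-[e^{i\xi_-},e^{-i\xi_-}]\big)=L\eta+\mathcal N(\eta),\label{eqn:sym}
\end{equation}
where $L$ is the linear part.

\begin{obs}\label{obs:history}
Let $\xi:(-\infty,t_1]\to A$ be continuous, with $\sup\|\xi\|\le1$. After translating $\xi$ so that $t_1=0$, this history defines data of type I and of size at most $C\sup\|\xi\|$. The solution with these data is obtained by continuing $\xi$ according to (\ref{eqn:sym}).
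\end{obs}

To see this, note that the perturbation of the weights is
\[
\mu\re\int_0^\infty e^{-\alpha s}e^{i(\vartheta'-\vartheta+b)-i(x'-x)s}\big(e^{i\xi'(-s)-i\xi(-s)}-1\big)ds ,
\]
and expand the last exponential. In the terms that contain only one of $\xi,\xi'$, the $s$-integral supplies the second Fourier variable.

For $\chi\neq0$ we correct a growing wave packet to an approximate solution, in the manner of Grenier \cite{Grenier}.

\begin{thm}\label{thm:sharp}
Let $g\in H^3(\R)$, $0<|\chi|<\pi$ and $K>K_*$, and let $\Omega$ be the state of Lemma \ref{lem:exist}. There is $c>0$ such that, for every $\delta>0$ and all $\alpha<\alpha_0(\delta)$, some data of type I and of size at most $\delta$ give
\[
\sup_{t\ge0}\|\theta(t)-\vartheta-\Omega t\|_\infty\ge c .
\]
Thus the conclusion of Theorem \ref{thm:stable} fails.
\end{thm}

\begin{proof}
Let $r_0$ be the largest value of $\re\lambda/\alpha$ among the solutions of (\ref{eqn:disp}) with $k>0$ and $z\in[0,M]$. It is independent of $\alpha$, and it is positive by Lemma \ref{lem:disp}. It is attained because $p\ge1$ confines $\alpha k$ to a compact subset of $(0,\infty)$. Fix a maximizer $(z_0,k_0,\lambda)$, with $z_0$, $\alpha k_0$ and $\lambda/\alpha$ independent of $\alpha$, and choose $x_0$ with $g(x_0)=z_0$.

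For $r\ge0$ let $X_r$ be the space of $A$-valued functions with norm $\int_{-\infty}^0e^{-r\alpha t}\|\eta(t)\|dt$. With $m(k)=\int_{-\infty}^0 e^{-r\alpha t}|\hat\eta(t,k)|dt$, the bounds (\ref{eqn:major}) become
\[
|\hat\xi_-(t,u,k)|\le e^{r\alpha t}m(k),\qquad\int_{-\infty}^0 e^{-r\alpha t}|\hat\xi_-(t,t-s,k)|\,dt\le s\,m(k).
\]
The proof of Lemma \ref{lem:nonlinear} then gives $L=P^-g+O(\alpha)$ on $X_r$, where now $P_k^-=\mathcal C$. On the unit ball it also gives
\[
\|\mathcal N(\eta_1)-\mathcal N(\eta_2)\|_{X_{2r}}\le C\big(\|\eta_1\|_{X_r}+\|\eta_2\|_{X_r}\big)\|\eta_1-\eta_2\|_{X_r}.
\]
Take $r=3r_0/4$. On $X_{2r}$ the weight multiplies the kernel of $\mathcal C$ by $e^{-2r\alpha s}$. The rescaled kernels of $z\mathcal C$ form a compact family in $L^1$, indexed by $\sgn k$ and $(z,\alpha|k|)\in[0,M]\times[0,\infty]$. They satisfy the Paley--Wiener condition because $2r>r_0$. Rescaling time by $\alpha$ makes $X_{2r}$ independent of $\alpha$, so Lemma \ref{lem:freeze} inverts $I-L$ uniformly on $X_{2r}$.

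Let $\psi(x)=e^{-(x-x_0)^2/\alpha}$ and $\phi=\psi\re(\lambda e^{\lambda t+ik_0(x-x_0)})$. Then $\|\phi\|_{X_r}\le C$ and $\int_{-\infty}^0\phi(t,x_0)dt=1$. Since $\|(e^{ik(x-x_0)}-1)\psi\|\le C|k|\sqrt\alpha$, we have $\|(g-z_0)\psi\|\le C\sqrt\alpha$. Also $\alpha\int|k\hat\psi|\le C\sqrt\alpha$. Equation (\ref{eqn:disp}) and the Lipschitz bound on $P_k^-$ now give $\|(I-L)\phi\|_{X_0}\le C\sqrt\alpha$.

For small $\epsilon$, independent of $\alpha$, the contraction principle solves $(I-L)v=\mathcal N(\epsilon\phi+v)$ with $\|v\|_{X_{2r}}\le C\epsilon^2$. Fix $\epsilon$ so small that $\tilde\eta=\epsilon\phi+v$ satisfies
\[
\|\tilde\eta\|_{X_r}\le\tfrac12,\qquad\int_{-\infty}^0\tilde\eta(t,x_0)dt\ge\frac\epsilon2,\qquad\|\tilde\eta-\Phi(\tilde\eta)\|_{X_0}\le C\sqrt\alpha .
\]
Let $\eta$ equal $\tilde\eta$ before the time $t_1=-\tau/\alpha$ and solve (\ref{eqn:sym}) afterwards, and put $\xi(t)=\int_{-\infty}^t\eta$. By Observation \ref{obs:history} the data at $t_1$ have size at most $Ce^{-r\tau}$. Fix $\tau$ so that this is less than $\delta$.

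Omitting the $t$-integration in the proof of (\ref{eqn:multi}) gives, on the unit ball of $X_0$,
\[
\|\Phi(\eta_1)(t)-\Phi(\eta_2)(t)\|\le C\alpha\int_{-\infty}^t\|\eta_1-\eta_2\| .
\]
For small $\alpha$, Picard iteration and Gronwall's inequality therefore show that $\eta$ is $A$-valued up to time $0$, with $\|\eta-\tilde\eta\|_{X_0}\le Ce^{C\tau}\sqrt\alpha\le\epsilon/4$. Hence $\xi(0,x_0)\ge\epsilon/4$.
\end{proof}

{\em The Hebbian case.} When $\chi=0$ we have $h=U'*\rho$ with $U(y)=\frac\mu4\log(1+y^2/\alpha^2)$. The equation for an incoherent state is then the Euler--Lagrange equation of
\[
E(\Omega)=\frac12\int(\Omega-\omega)^2g\,d\omega+\frac12\iint U\big(\Omega(\omega)-\Omega(\omega')\big)g(\omega)g(\omega')\,d\omega\,d\omega' .
\]
In other words, learning makes the frequencies attract one another logarithmically.

For $\xi=e^{\lambda t}f$ one computes $\eta-L\eta=\lambda e^{\lambda t}D(\lambda)f$, where
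\[
D(\lambda)f=d_\lambda f-q_\lambda*(f\rho),\qquad d_\lambda=1+q_\lambda*\rho,\qquad
q_\lambda(y)=\frac\mu2\int_0^\infty e^{-\alpha s}\,\frac{1-e^{-\lambda s}}\lambda\cos(ys)\,ds .
\]
The operator $D(\lambda)$ plays the role of the Schur complement in \cite{B}. For $\lambda\ge0$ it is self-adjoint on $L^2(\rho)$ and norm continuous in $\lambda$. Since $\|q_\lambda\|=K/(2\alpha+2\lambda)$, it tends to $I$ as $\lambda\to\infty$, both on $L^2(\rho)$ and on $A$. At $\lambda=0$ we have $q_0=U''$ and $d_0=T'$, and $D(0)$ is the Hessian of $E$.

Suppose that $K>K_*$. Fix a compact interval $J_0$ of positive length on which $g>2e/(\pi K)=1/\beta_*$. Constants may now depend on $J_0$.

\begin{lem}\label{lem:hess}
There is $\ell>0$, independent of $\alpha$, with the following property. If an increasing incoherent state $\Omega$ is continuous on a closed interval $J\subset J_0$ and $|\Omega(J)|\ge\ell\alpha$, then $D(0)$ is not positive semidefinite.
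\end{lem}

\begin{proof}
On $\Omega(J)$ the measure $\rho$ has density $g(T)T'$. Since $T$ is real analytic, $T'$ has finitely many zeros there. Let $\varphi$ be bounded, supported in $\Omega(J)$ and zero near these points. With $f=\varphi/(g(T)T')$ we get
\[
(f,D(0)f)_{L^2(\rho)}=\int\frac{\varphi^2}{g(T)}\,dx-\int\varphi\,B\varphi\,dx\le\frac{\|\varphi\|_2^2}{\min_{J_0}g}-\int\varphi\,B\varphi\,dx .
\]
The right side is continuous on $L^2(dx)$, so it suffices to make it negative without the condition at the zeros. Let $x_1$ be the left endpoint of $\Omega(J)$, let $\psi$ be a nonzero smooth function supported in $(0,1)$, and take
\[
\varphi(x)=\psi\Big(\frac{x-x_1}{\ell\alpha}\Big)\cos\frac{x-x_1}\alpha .
\]
The ratio $\int\varphi B\varphi/\|\varphi\|_2^2$ does not depend on $\alpha$. As $\ell\to\infty$ the transform $\hat\varphi$ concentrates at $\pm1/\alpha$, so the ratio tends to $\beta_*>1/\min_{J_0}g$.
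\end{proof}

\begin{thm}\label{thm:hebb}
Let $g\in H^3(\R)$, $\chi=0$ and $K>K_*$. The following hold for every sufficiently small $\alpha$.
\begin{enumerate}
\item Every continuous incoherent state $\Omega$ is nonlinearly unstable. That is, there are data of type I and of arbitrarily small size for which $\sup_t\langle(\dot\theta-\Omega)^2\rangle$ exceeds a positive number independent of that size.
\item If $g$ has finite variance, then $E$ has a minimizer. Every minimizer agrees $g$-almost everywhere with an increasing incoherent state which satisfies $|\Omega(\omega)-\omega|\le C\alpha$ and has a jump in every subinterval of $J_0$ of length $C\alpha$. In particular the support of $\rho$ has at least $c/\alpha$ components.
\end{enumerate}
\end{thm}

\begin{proof}
(1) The function $\Omega$ is continuous and injective, and $|\Omega-\omega|\le\|U'\|_\infty$. So it is an increasing homeomorphism with inverse $T$, and $h'\ge-1$. This one-sided bound gives
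\[
\tfrac13\|h\|_\infty^3\le\|h\|_2^2\le\|U'\|_2^2=\pi K^2\alpha/8 .
\]
Thus $|\Omega(J_0)|\ge|J_0|-C\alpha^{1/3}\ge\ell\alpha$, and Lemma \ref{lem:hess} applies. By continuity there is $\lambda_0>0$ such that $0$ is in the spectrum of $D(\lambda_0)$, while $D(\lambda)$ is invertible for all $\lambda>\lambda_0$.

We check that $0$ is an eigenvalue. We have $\hat q_\lambda(k)=\hat q_0(k)\,\lambda^{-1}\int_0^\lambda e^{-y|k|}dy$. Hence for $\lambda>0$ the function $d_\lambda$ is an average of Poisson integrals of $T'\ge0$. It is therefore positive, and it tends to $1$ at infinity. By Wiener's lemma $1/d_\lambda\in1+A$. The map $f\mapsto q_\lambda*(f\rho)$ is Hilbert--Schmidt on $L^2(\rho)$ and bounded from $L^2(\rho)$ to $A$.

By the Fredholm alternative, $D(\lambda_0)f=0$ for some real $f\ne0$ in $L^2(\rho)$. The formula $f=q_{\lambda_0}*(f\rho)/d_{\lambda_0}$ places $f$ in $A$. In the same way, the invertibility of $D(n\lambda_0)$ on $L^2(\rho)$ for $n\ge2$ implies its invertibility on $A$. These inverses are bounded uniformly in $n$, since $D(n\lambda_0)\to I$.

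We now construct an orbit on the unstable manifold by the parameterization method \cite{CFL}. Consider the Banach algebra of series $\xi=\sum_{n\ge1}e^{n\lambda_0t}\xi_n$, $t\le0$, with $\xi_n\in A$ and norm $\sum\|\xi_n\|$. Equation (\ref{eqn:sym}) reads
\[
n\lambda_0D(n\lambda_0)\xi_n=\mathcal N_n(\xi),\qquad n\ge1,
\]
where $\mathcal N_n$ is the $n$th coefficient of the nonlinear term and $\mathcal N_1=0$. Time delays are contractions of this algebra, and $|\langle e_-f_1\rangle|\le\|f_1\|$. So on a ball of radius $R\le1$ the nonlinear term has norm $O(R^2)$ and Lipschitz constant $O(R)$.

Set $\xi_1=\epsilon f$. For small $\epsilon$ the contraction principle determines the other coefficients, with $\sum_{n\ge2}n\|\xi_n\|=O(\epsilon^2)$. The resulting solution has $\dot\xi(0)=\epsilon\lambda_0f+O(\epsilon^2)\ne0$ in $L^2(\rho)$, and $\|\xi(t)\|\to0$ as $t\to-\infty$. Applying Observation \ref{obs:history} with $t_1\to-\infty$ proves the claim.

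(2) Monotone rearrangement of $\Omega$ preserves $\rho$ and does not increase the first term of $E$. So we may take a minimizing sequence of nondecreasing functions, bounded in $L^2(g)$. Helly's theorem and Fatou's lemma give a minimizer.

For any minimizer and almost every $\omega$, the point $\Omega(\omega)$ minimizes
\[
V_\omega(y)=\tfrac12(y-\omega)^2+U*\rho(y).
\]
Otherwise, moving a suitable set of mass $\epsilon$ would lower $E$ by a positive multiple of $\epsilon$, up to an error $O(\epsilon^2)$. Redefine $\Omega$ on the exceptional set so that it minimizes $V_\omega$ for every $\omega$. Then $T(\Omega(\omega))=\omega$. Comparing $V_{\omega_1}$ with $V_{\omega_2}$ shows that $\Omega$ is increasing.

Let $d=\sup|\Omega-\omega|\le\|U'\|_\infty$. Fix $\omega$ and put $\Psi(y)=U(\omega-y)-U(\Omega(\omega)-y)$. The inequality $V_\omega(\Omega(\omega))\le V_\omega(\omega)$ says that $\frac12(\Omega(\omega)-\omega)^2\le\int\Psi\,d\rho$. The distribution functions of $\rho$ and $g$ differ by at most $Md$, so integration by parts gives
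\[
\int\Psi\,d\rho\le\int\Psi g+Md\,\|\Psi'\|_1\le d\,\|\mathcal Hg\|_\infty+Md\,\|\Psi'\|_1 .
\]
Here $\|\mathcal Hg\|_\infty\le C\alpha$. To bound $\Psi'$, use $|U'(y)|\le\mu/(\alpha+|y|)$ within distance $2d+\alpha$ of $\omega$, and $|U''(y)|\le\mu/y^2$ elsewhere. This gives $\|\Psi'\|_1\le C\alpha\log(2+d/\alpha)$. Hence $d^2\le C\alpha d\log(2+d/\alpha)$, and so $d\le C\alpha$.

A minimizer has $D(0)\ge0$. By Lemma \ref{lem:hess} it cannot be continuous on a subinterval of $J_0$ of length $\ell\alpha+2d$.
\end{proof}

\begin{remark}
Part (1) does not assert that a continuous state exists above the threshold. It says that no stable one does. The unstable solutions have $\langle e^{in\theta}\rangle=0$ for all $n\neq0$ and all times, so no Kuramoto order parameter detects this instability.
\end{remark}

{\em Finite networks.} The theorems above take $N\to\infty$ first and restrict the initial weights. At the cost of the sharp constant, a bound on coherence holds with neither restriction.

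\begin{thm}\label{thm:finite}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\alpha\le4K$. Suppose that every interval of length $\ell\ge\sqrt\mu$ contains at most $M_0\ell N$ of the $\omega_i$, and that $KM_0\le c_0$. Then every solution of (\ref{eqn:model}) satisfies
\[
\limsup_{t\to\infty}\max_i\frac1N\sum_j\gamma_{ij}^2\le C_0K^2M_0\sqrt\mu,\qquad
\limsup_{t\to\infty}\frac1t\int_0^t\Big|\frac1N\sum_je^{i\theta_j}\Big|^2du\le C_0M_0\sqrt\mu .
\]
\end{thm}

\begin{proof}
Let $\tau_1=1/(2\sqrt\mu)$, so that $\alpha\tau_1\le1$. Every solution approaches its compact limit set. It is thus enough to prove the bounds for solutions that are bounded on all of $\R$, with the average taken over any time interval of length $\tau_1$. For such solutions (\ref{eqn:memory}) holds with $t_0=-\infty$ and $\Gamma=0$. In particular $|\gamma_{ij}|\le K$ and $|\dot\gamma_{ij}|\le2\mu$.

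Let $J$ be a time interval of length $\tau\le\tau_1$. Majorizing its indicator by a Gaussian of width $\tau$ and applying Schur's test gives the large sieve inequality
\[
\int_J\Big|\sum_jy_je^{i\omega_jt}\Big|^2dt\le C_1M_0N|y|^2,\qquad y\in\mathbb C^N,
\]
with $C_1$ absolute. Put $f_i=\dot\theta_i-\omega_i$ and $F(\tau)=\sup_{i,\,|J|=\tau}(\tau\int_Jf_i^2)^{1/2}$. The function $F$ is continuous and $F(0)=0$.

Suppose that $F(\tau)\le1$. Write $e^{i\theta_j}=e^{i\omega_jt}A_j(t)$, so that $|\dot A_j|=|f_j|$. Express $A_j$ on $J$ as its initial value plus the integral of $\dot A_j$. Since $\int_J(\sum_j|y_j|^2f_j^2)^{1/2}\le F(\tau)|y|$, Minkowski's inequality gives
\begin{equation}
\int_J\Big|\sum_jy_je^{i\theta_j}\Big|^2dt\le4C_1M_0N|y|^2 .\label{eqn:sieve}
\end{equation}
For real $y$, apply the Cauchy--Schwarz inequality in (\ref{eqn:memory}) and cut the past into intervals of length $\tau$. This gives
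\[
\Big|\sum_j\gamma_{ij}y_j\Big|^2\le K^2\alpha\,\frac{4C_1M_0N|y|^2}{1-e^{-\alpha\tau}},\qquad\text{so}\qquad
\frac1N\sum_j\gamma_{ij}^2\le\frac{8C_1K^2M_0}\tau .
\]
Now use (\ref{eqn:sieve}) with $y_j$ equal to $\gamma_{ij}$ at the start of $J$. The weights change by at most $2\mu\tau$ on $J$, so $F(\tau)\le6C_1KM_0+2\mu\tau^2$. With $c_0=1/(24C_1)$ this is at most $3/4$. By continuity $F(\tau_1)\le1$. The last two displays, with $\tau=\tau_1$ and with $y_j=1/N$ in (\ref{eqn:sieve}), are the required bounds.
\end{proof}

\section{Examples}

For a Lorentzian of half-width $\Delta$ the classical threshold is $2\Delta$. Formula (\ref{eqn:Kstar}) gives $2e\Delta$ for the Hebbian rule, $\pi e\Delta$ for the spike-timing rule, and $\infty$ for the anti-Hebbian rule. For the standard Gaussian the Hebbian threshold is $2e\sqrt{2/\pi}\approx4.34$.

Our second example concerns the bistability seen numerically in \cite{B}. Take $a=b=0$ and an even $g\in H^3$ supported in $[-1,1]$, and put
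\[
K_L=2\Big/\int\sqrt{1-\omega^2}\,g(\omega)\,d\omega .
\]
For frequencies of mean zero, the classical model with coupling $K/2$ has a stable fixed point whenever $\frac K{2N}\sum_i\sqrt{1-\omega_i^2/u^2}>u$ for some $u>\max|\omega_i|$ \cite{AR,MS}. If $K>K_L$, this holds almost surely for large independent samples from $g$, after centering. By the theorem of \cite{B} the Hebbian model then has a stable phase-locked state for every $\alpha$.

As $\max g$ decreases to $1/2$, we have $K_L\to8/\pi$ and $K_*\to4e/\pi$. So for nearly uniform densities there is a window $K_L<K<K_*$, with $K_*/K_L$ close to $e/2$. Take $K$ in this window, and start from $\theta(0)=0$ with a constant weight $\gamma(0)=\gamma_0$, as in the experiments of \cite{B}. After cutting off $\gamma_0$ outside the support of $\rho$, these are data of type II and of size $O(|\gamma_0|)$. By Theorem \ref{thm:stable} the mean-field solution becomes incoherent when $\gamma_0$ and $\alpha$ are small. This happens although the network starts perfectly in phase and a stable locked state is available.

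Finally consider the model of Cestnik and Martens \cite{CM}, in which the weights relax toward $1+K\cos(\theta_j-\theta_i)$. The added constant exerts no force when the phases are uniformly distributed, so Theorem \ref{thm:hebb} applies unchanged. Their row-averaged approximation places the loss of incoherence at $\max g=2/\pi$ for every $K$. In the full model with sufficiently slow learning, no continuous incoherent state is stable once $\max g>2e/(\pi K)$. For $K>e$ this occurs first, so the approximation misses an instability.

\section{Conclusions}

The fixed points of the Hebbian Kuramoto model are classical, but its loss of incoherence is not. In the mean-field limit, with a smooth frequency density and slow learning, the threshold is $2e/(\pi\max g)$, and the instability modulates the frequencies while leaving the phases uniformly distributed. A phase shift in the rule multiplies the threshold for uniform stability by $\chi/\sin\chi$.

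Three questions remain open. We have not shown that the staircases of Theorem \ref{thm:hebb} are dynamically stable, or that their bands go on to lock internally. For $\chi\ne0$ we have not shown instability at a fixed value of $\alpha$. We also do not know the best constant $c_0$ in Theorem \ref{thm:finite}.

\end{document}
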